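\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\LTL}{\textup{\textsf{LTL}}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Always}{\mathrm{G}\,}
\newcommand{\iR}{\mathrm{iR}}
\newcommand{\Lang}{\mathrm{Lang}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\lis}{\mathcal{L}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\ready}{\mathsf{ready}}
\newcommand{\caught}{\mathsf{caught}}
\newcommand{\test}{\mathsf{t}}
\newcommand{\clm}[1]{{!}#1}

\begin{document}

\title{Finding LTL Assumptions for Perfect-Recall Strategic Ability Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LTL Assumptions for Strategic Ability}
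\institute{}
\maketitle

\begin{abstract}
Assume-guarantee rules for strategic ability replace the environment of an agent
by a B\"uchi automaton, and it has been suggested to write such assumptions in
\LTL{} instead. We show that, for agents with imperfect information and perfect
recall, it is undecidable whether a suitable \LTL{} assumption over the interface
variables exists. When one exists, its size has no computable bound. This holds
for a single agent, a fixed environment and a fixed invariance goal, on instances
that are all proved by one fixed B\"uchi assumption. Undecidability persists for
every class of assumptions that contains \LTL{} and lies within a proper variety
of finite monoids. For the family of systems that we use, the problem is decidable
for unrestricted B\"uchi assumptions, and for \LTL{} assumptions when the memory
of the agent is bounded.
\end{abstract}

%====================================================================
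\section{Introduction}\label{sec:intro}
%====================================================================

A compositional proof rests on assumptions about the environment of each
component. Somebody has to find them, so the language in which they are written
matters both to the user and to the tools.

\paragraph{Assumptions for strategic ability.}
Mikulski, Jamroga and Kurpiewski~\cite{MJK} introduced assume-guarantee rules for
the abilities of asynchronous agents with imperfect information. To show that
agent $i$ can enforce $\psi$, one supplies a B\"uchi automaton $A$ and checks two
premises: the neighbours of $i$ guarantee $A$, and $i$ can enforce $\psi$ against
$A$. A notable feature of their first rule is that each strategic premise involves
one agent, and thus avoids the undecidability of coalitional ability under perfect
recall. The authors point to two directions of improvement. Assumptions could be
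written in \LTL{} for convenience \cite[Sect.~4.1]{MJK}, and they could be
generated automatically \cite[Sect.~7]{MJK}.

There is good reason to expect that the two can be combined. Finite games with one
imperfectly informed player are decidable~\cite{Reif}. Once a finite-memory
strategy is fixed, an assumption is essentially a language that separates the
behaviours of the environment from those that defeat the strategy, and separation
by \LTL{} is decidable too~\cite{Henckell,PZ}.

\paragraph{Contribution.}
We show that the combination is undecidable. Our systems consist of one agent and
one environment module, connected by a handshake. The agent has imperfect
information and perfect recall, and its goal is $\Always\neg\err$. Assumptions
refer to the two interface variables only. We prove the following.
\begin{enumerate}
\item The existence of an \LTL{} assumption that satisfies both premises is
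$\Sigma^0_1$-complete, already for one fixed environment
(Theorem~\ref{t:undec}).
\item No computable function of the system bounds the size of the smallest such
assumption, or the memory that the agent needs in order to use it. Yet in these
instances \emph{every} strategy achieves the goal, and one fixed B\"uchi
assumption proves it (Theorems~\ref{t:main} and~\ref{t:size}).
\item Let $\mathbf V$ be any variety of finite monoids that contains the aperiodic
ones. For handshake systems, the existence of an assumption whose monoid is in
$\mathbf V$ is decidable if and only if $\mathbf V$ contains \emph{all} finite
monoids (Theorem~\ref{t:dich}). For instance, adding modular counting to \LTL{}
does not help.
\end{enumerate}

The reason is that the choice of strategy affects what the assumption has to
compute. An assumption only needs to be accurate on the runs where the agent is
still at risk. The agent may be able to arrange that those runs carry a visible
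record of a count that \LTL{} could not maintain by itself. We build an agent that
can leave such a record exactly when a given program halts.

\paragraph{Structure of the paper.}
Section~\ref{sec:models} presents the models. Section~\ref{sec:ass} relates
assumptions to languages of finite words and settles the decidable cases.
Section~\ref{sec:signal} contains the main construction. We derive the lower
bounds in Section~\ref{sec:limits} and conclude in Section~\ref{sec:concl}.

\paragraph{Related Work.}
We use the definitions of~\cite{MJK}, which build on~\cite{LSWW}, but none of its
theorems. The accompanying tool~\cite{STV} generates assumptions in the form of
modules. For temporal properties, the view of an assumption as a separating
language appears in~\cite{CFCTW,GMF}. Assumptions that make a specification
realizable are computed in~\cite{CHJ}; they are not required to be
\LTL-definable. Assume-guarantee synthesis under partial information is
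undecidable~\cite{BCJK}, but that problem asks for strategies of two processes.
Here there is one strategic agent, and the underlying verification problem is
decidable.

The closest results concern separation. Star-free separation is decidable by the
work of Henckell~\cite{Henckell} and Almeida~\cite{Almeida}. Place and
Zeitoun~\cite{PZ} bound the quantifier rank of a separator and extend the result
to infinite words. Van Gool and Steinberg~\cite{vGS} obtain decidability for the
monoids whose subgroups lie in any given decidable variety of groups. Our results
show that, for all the proper varieties among these, decidability is lost when one
of the two languages depends on an imperfect information strategy that may be
chosen freely. A characterization of the variety of all regular languages in a
similar spirit, by uniformisation, is given in~\cite{LMS}.

Our construction borrows three ideas. Comparing the answers given to two private
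views goes back to Peterson and Reif~\cite{PetR} and Pnueli and Rosner~\cite{PnR};
here the views belong to different memory states of one agent. The source of
undecidability is the existence of regular invariants, a close relative of the
problems studied by Barcel\'o, Figueira and Morvan~\cite{BFM}. Finally, defeating
finitely many copies of a strategy one at a time is familiar from population
control and explorable automata~\cite{BDGGG,HIK}, where the copies see the whole
input.

%====================================================================
\section{Models of Interacting Modules}\label{sec:models}
%====================================================================

We recall the framework of~\cite{MJK} for two modules, and then single out the
systems used in the paper.

\subsection{Modules and Strategies}

All variables range over a finite domain $D$.

\begin{definition}[Module~\cite{LSWW,MJK}]\label{d:module}
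A \emph{module} has disjoint finite sets $X$ and $I$ of state and input variables,
a finite set $Q$ of states with an initial state, a labelling
$\lambda:Q\to D^X$, and transitions $T\subseteq Q\times D^I\times Q$. It is
required that (a) each state has a transition on each input, and (b) a self-loop
$(q,\alpha,q)$ is present only if $q$ has no other transition on $\alpha$.
\end{definition}

Suppose that two modules read each other's variables. A step of their
\emph{composition} $M|M'$ is a transition of $M$, of $M'$, or of both, on the
inputs given by the current labels. Self-loops of the product that would violate
(b) are removed. A \emph{trace} is an infinite path from the initial state.

An \emph{agent} is a module with a \emph{repertoire} $R$, which lists the choices
available in each state. A choice is a nonempty set of outgoing transitions. A
\emph{perfect recall strategy} ($\iR$-strategy) selects a choice as a function of
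the sequence of the agent's own states, with consecutive repetitions removed. A
trace \emph{implements} the strategy if every step that changes the agent's state
uses a transition from the selected choice. Thus the agent learns about its input
only through its own states.

\subsection{Handshake Systems}

Let $\Sigma$ be a finite alphabet, $\bot\notin\Sigma$, and
$D=\Sigma\cup\{\bot,0,1\}$. The environment offers letters in a variable $x$, and
the agent acknowledges them in a variable $y$.

\begin{definition}[Sender]
Let $K\subseteq\Sigma^*$ be nonempty, prefix-closed and regular. Take a partial
deterministic automaton for $K$ with initial state $d_0$ and all states accepting.
The \emph{sender} $S(K)$ has state variable $x$ and input variable $y$. Its states
are triples $(d,v,b)$, where $d$ is a state of the automaton,
$v\in\Sigma\cup\{\bot\}$ is the value of $x$, and $b\in\{0,1\}$. It starts in
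$(d_0,\bot,0)$ and can
\begin{itemize}
\item \emph{send} $a\in\Sigma$: go from $(d,\bot,b)$ to $(d\cdot a,a,b)$ if $y=0$
and $d\cdot a$ is defined;
\item \emph{withdraw} $a\in\Sigma$: go from $(d,a,b)$ to $(d,\bot,b)$ if $y=1$;
\item \emph{idle}: go from $(d,v,b)$ to $(d,v,1-b)$ on any input.
\end{itemize}
\end{definition}

The bit $b$ only serves to allow idling without violating condition (b).

\begin{definition}[Listener]
A \emph{listener} $\lis$ has a finite set $Q$ of states, an initial state $q_0$,
a finite nonempty set $\Act$ of actions, a function
$\delta:Q\times\Act\times\Sigma\to Q$, and an absorbing state $\err$.

Its module $M(\lis)$ has input $x$, states $(q,c)\in Q\times\{0,1\}$, and initial
state $(q_0,0)$. The state variables are $y$, with value $c$, and a flag $\err$
that holds iff $q=\err$. On input $a\in\Sigma$ the module can go from $(q,0)$ to
$(\delta(q,j,a),1)$ for any $j\in\Act$. On input $\bot$ it goes from $(q,1)$ to
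$(q,0)$. In all other cases it has a self-loop. The repertoire has one choice per
action $j$ at $(q,0)$, made of the transitions for $j$ and the self-loops. At
$(q,1)$ the only choice consists of all outgoing transitions.
\end{definition}

A \emph{handshake system} $(\lis,P)$ is the composition $M(\lis)|S(P)$, with the
listener as agent~$1$. The specification is always $\coop{1}\Always\neg\err$.

The agent has a decision to make only after a history of the form
\[(q_0,0)\,(q_1,1)\,(q_1,0)\cdots(q_t,1)\,(q_t,0).\]
We therefore describe $\iR$-strategies by functions $\sigma:Q^+\to\Act$. The
\emph{$\sigma$-run} on a word $a_1\cdots a_n$ is $q_0\cdots q_n$, where
$q_t=\delta(q_{t-1},\sigma(q_0\cdots q_{t-1}),a_t)$. Let $\Err(\sigma)$ be the set
of words whose $\sigma$-run ends in $\err$.

A strategy has \emph{memory $m$} if $\sigma(q_0\cdots q_t)$ is determined by $q_t$
and the state reached on $q_0\cdots q_{t-1}$ by some deterministic automaton with
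at most $m$ states. Memoryless strategies are the case $m=1$. A pair of a listener
state and a memory state is a \emph{position}. The positions form a deterministic
finite automaton over $\Sigma$, and we write $p\cdot w$ for the position reached
from $p$ on $w$. In particular, $\Err(\sigma)$ is regular for finite-memory
$\sigma$.

%====================================================================
\section{Assumptions and Their Languages}\label{sec:ass}
%====================================================================

\subsection{Assumptions and Certificates}

An \emph{assumption} is a module with a set of accepting states. A trace is
\emph{accepted} if it visits that set infinitely often, and a trace of $M|A$ is
accepted if its $A$-component does. An assumption stands in for the sender, so it
has state variable $x$ and input variable $y$, which it may ignore. Its language
$\Lang(A)\subseteq(D\times D)^\omega$ consists of the sequences
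$(x_0,y_0)(x_1,y_1)\cdots$ of labels and inputs along accepted traces. We regard a
sender as an assumption in which all states are accepting.

A \emph{curtailment} of a word in $(D\times D)^\omega$ is obtained by cutting the
word into finite nonempty intervals on which $x$ is constant, and keeping the last
letter of each interval. A sender $E$ \emph{guarantees} $A$, written $E\models A$,
if every word of $\Lang(E)$ has a curtailment in $\Lang(A)$.

For a handshake system with agent $(M,R)$ and sender $E$, the rules
$\mathbf{R_k}$ and $\mathbf{Part^P_k}$ of~\cite{MJK} coincide for all $k\ge1$.
Their premises are
\[
\text{(P1)}\quad (M|A,R)\models_{\iR}\coop{1}\Always\neg\err,
\qquad\qquad
\text{(P2)}\quad E\models A .
\]
Premise (P1) asks for a strategy $\sigma$ such that every accepted trace of $M|A$
that implements $\sigma$ avoids $\err$.

\begin{definition}[Certificate]
An assumption $A$ is a \emph{certificate with strategy $\sigma$} if $\sigma$
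witnesses (P1) and (P2) holds. It is an \emph{\LTL{} certificate} if moreover
$\Lang(A)$ is definable in \LTL. For a class $\mathcal C$ of $\omega$-regular
languages, $\Cert(\mathcal C)$ is the problem whether a given handshake system has
a certificate $A$ with $\Lang(A)\in\mathcal C$.
\end{definition}

We measure the expressive power of assumptions algebraically. For a language $K$
of finite words, $\Mon(K)$ is its syntactic monoid. For a language $L$ of infinite
words, $\Mon(L)$ is the monoid of finite words modulo the congruence
\[
u\approx v\quad\text{iff}\quad
(sut\in L\Leftrightarrow svt\in L)\ \text{ for all finite $s$ and infinite $t$.}
\]
If $L$ has a B\"uchi automaton with $n$ states then $|\Mon(L)|\le2^{n^2}$, since
words that induce the same reachability relation are congruent. We abbreviate
$\Mon(\Lang(A))$ to $\Mon(A)$.

A monoid \emph{divides} another if it is a quotient of a submonoid of it. This
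relation is transitive. A \emph{variety} is a class of finite monoids closed under
finite products and division. A finite monoid is \emph{aperiodic} if no nontrivial
group divides it. We use the following known facts; see~\cite{DG} for the first
two.
\begin{description}
\item[(F1)] A language of finite words is star-free iff it is first-order
definable iff its syntactic monoid is finite and aperiodic.
\item[(F2)] A language $L$ of infinite words is \LTL-definable iff it is
first-order definable. In that case $\Mon(L)$ is aperiodic.
\item[(F3)] A stutter-invariant \LTL-definable language is definable without the
``next'' operator~\cite{PW}.
\item[(F4)] Given two regular languages, it is decidable whether some star-free
language contains the first and is disjoint from the second
\cite[Thm.~3.2]{PZ}.
\end{description}

\subsection{From Certificates to Finite Words and Back}

Fix a handshake system $(\lis,P)$. A language $K\subseteq\Sigma^*$ is
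\emph{sufficient with $\sigma$} if
\[P\subseteq K\qquad\text{and}\qquad K\cap\Err(\sigma)=\varnothing .\]
It is \emph{sufficient} if this holds for some $\sigma$. The next two lemmas show
that certificates and regular sufficient languages are interchangeable.

\begin{lemma}\label{l:down}
If $A$ is a certificate with $\sigma$, then there is a regular language $K_A$ that
is sufficient with $\sigma$ and such that $\Mon(K_A)$ divides $\Mon(A)$.
\end{lemma}
\begin{proof}
Let $\enc$ be the morphism with $\enc(a)=(\bot,0)(a,1)$ for $a\in\Sigma$, and put
\[K_A=\{w\in\Sigma^*\mid \enc(w)\,(\bot,0)^\omega\in\Lang(A)\}.\]
If $\enc(u)\approx\enc(v)$, then $u$ and $v$ are syntactically equivalent for
$K_A$. Hence $\Mon(K_A)$ divides $\Mon(A)$, and $K_A$ is regular.

Let $w\in P$. The sender produces $\enc(w)(\bot,0)^\omega$ by sending and
withdrawing the letters of $w$, and then idling. In this word $x$ changes at every
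step until the constant tail, so the word is its own only curtailment. By (P2),
$w\in K_A$.

Now let $w\in K_A$, and take an accepted trace of $A$ on
$\enc(w)(\bot,0)^\omega$. We build a trace of $M|A$. For each letter $a$ of $w$ it
makes four steps: $A$ reads $y=0$ and sets $x=a$; the agent consumes $a$ according
to $\sigma$ and sets $y=1$; $A$ reads $y=1$ and sets $x=\bot$; the agent resets
$y$. None of these is a self-loop. Afterwards $A$ alone follows the rest of its
trace, reading $y=0$. If such a step is a self-loop of $A$, then by (b) it is the
only transition of $A$ on that input. The agent also has only a self-loop there,
so the step is not removed from $M|A$. The resulting trace is accepted and
implements $\sigma$. By (P1) it avoids $\err$, so $w\notin\Err(\sigma)$. \qed
\end{proof}

\begin{lemma}\label{l:up}
Let $K$ be regular and sufficient with $\sigma$, and let $K'$ be its largest
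prefix-closed subset. Then $S(K')$ is a certificate with $\sigma$. If $K$ is
star-free, then $\Lang(S(K'))$ is a safety property definable in \LTL{} without
``next.''
\end{lemma}
\begin{proof}
Since $P$ is prefix-closed, $P\subseteq K'\subseteq K$. A word
$(x_0,y_0)(x_1,y_1)\cdots$ belongs to $\Lang(S(K'))$ iff
\begin{enumerate}
\item[(i)] $x_0=\bot$;
\item[(ii)] whenever $x_{t+1}\ne x_t$, either $x_t=\bot$, $y_t=0$ and
$x_{t+1}\in\Sigma$, or $x_t\in\Sigma$, $y_t=1$ and $x_{t+1}=\bot$;
\item[(iii)] for every $t$, the letters $x_s$ with $0<s\le t$ and
$x_{s-1}=\bot\ne x_s$ form a word of $K'$.
\end{enumerate}
The same description applies to $S(P)$. Thus
$\Lang(S(P))\subseteq\Lang(S(K'))$, and (P2) follows because every word is a
curtailment of itself.

In $M|S(K')$, the pair $(x,y)$ goes through cycles $(\bot,0)$, $(a,0)$, $(a,1)$,
$(\bot,1)$. In each of the four phases, one module can only idle or loop until the
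other ends the phase. So the word consumed by the agent is always a prefix of the
word sent, and lies in $K'$. On a trace that implements $\sigma$, the agent
follows the $\sigma$-run on this word and never reaches $\err$. This gives (P1).

If $K$ is star-free, so is
$K'=\Sigma^*\setminus((\Sigma^*\setminus K)\Sigma^*)$. Conditions (i) and (ii) are
first-order. So is (iii), by relativizing a sentence for $K'$ to the indicated
positions $s$. The conditions are stutter-invariant, and any violation shows on a
finite prefix. It remains to apply (F2) and (F3). \qed
\end{proof}

Together with (F1) and (F2), the lemmas show that there is an \LTL{} certificate
with $\sigma$ iff some star-free language is sufficient with $\sigma$. Whether
``next'' is allowed makes no difference. The choice of $\sigma$, however, does.

\begin{example}\label{ex:bet}
The sender emits a word $w\in\{a,b\}^*$ followed by a claim $\clm0$ or $\clm1$,
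which truthfully reports the parity of $|w|$. The listener keeps track of the
parity and goes to $\err$ on a false claim. Its action is a bet on $a$ or $b$. If
the other of these two letters arrives, or a true claim, it moves to a harmless
absorbing state. Every strategy is safe in this system.

Suppose that the listener always bets on $a$. A language that is sufficient with
this strategy contains $a^n\clm0$ iff $n$ is even, so it is not star-free. Suppose
instead that the listener bets on $a$ and $b$ in turn. Then it is enough to remove
$(ab)^*\clm1$ and $(ab)^*a\,\clm0$ from $\{a,b\}^*\{\varepsilon,\clm0,\clm1\}$,
which gives a star-free language. On the runs that matter, the second strategy has
made the parity visible.
\end{example}

\subsection{Decidable Cases}

The following lemma is the usual knowledge construction~\cite{Reif}.

\begin{lemma}\label{l:memory}
Let $K$ be given by a complete deterministic automaton with $n$ states. It is
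decidable whether $K\cap\Err(\sigma)=\varnothing$ for some $\sigma$. If so,
$\sigma$ can be chosen with memory $1+|Q|\,2^n$.
\end{lemma}
\begin{proof}
Consider a game on pairs $(q,Y)$, where $q\in Q$ and $Y$ is a set of states of the
automaton. It starts in $(q_0,\{d_0\})$, where $d_0$ is the initial state. The
agent picks an action $j$, and the opponent moves to any $(q',Y')$ with
\[Y'=\{d\cdot a\mid d\in Y,\ \delta(q,j,a)=q'\}\ne\varnothing .\]
The agent loses at $(\err,Y)$ if $Y$ contains an accepting state. When the agent
follows $\sigma$, induction shows that the set reached along $q_0\cdots q_t$
consists of the states $d_0\cdot w$ for the words $w$ with that $\sigma$-run. So
$\sigma$ wins iff $K\cap\Err(\sigma)=\varnothing$. This is a finite safety game.
It can be solved effectively, and its winner has a positional strategy. To
implement that strategy it suffices to remember the previous pair, if there is
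one. \qed
\end{proof}

\begin{proposition}\label{p:dec}
For handshake systems, it is decidable
\begin{enumerate}
\item whether there is a certificate;
\item given $m$, whether there is an \LTL{} certificate with a strategy of
memory~$m$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:down} and~\ref{l:up}, a certificate exists iff $P$ itself is
sufficient, which is decidable by Lemma~\ref{l:memory}. For the second item,
enumerate the finitely many strategies $\sigma$ of memory $m$, and apply (F4) to
$P$ and $\Err(\sigma)$. \qed
\end{proof}

%====================================================================
\section{What a Listener Can Signal}\label{sec:signal}
%====================================================================

We now replace the bets of Example~\ref{ex:bet} by a mechanism that works only if
a given program halts. The difficulty is in the negative case. An agent with
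memory can vary its behaviour over time, and so turn almost any freedom of choice
into a signal. We need a single input that is compatible with all the memory
states of a strategy at once.

\subsection{Regular Invariants}

Consider a finite alphabet $\Delta$ with two distinguished letters $\square$ and
$\dagger$, and a finite set of rewrite rules whose two sides are nonempty and of
equal length. Write $z\to z'$ if $z'$ results from $z$ by one application of a
rule. For a word $u\in(\Delta\setminus\{\dagger\})^+$, a \emph{$u$-invariant} is a
set $F\subseteq\Delta^+$ that includes $u\square^*$, has no word containing
$\dagger$, and is closed under $\to$. We need the following form of a standard
undecidability result.

\begin{lemma}\label{l:inv}
There are a fixed rewrite system as above and a computable map $e\mapsto u_e$ from
programs to words such that:
\begin{enumerate}
\item if $e$ halts, then there is a star-free $u_e$-invariant;
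\item if $e$ does not halt, then there is no regular $u_e$-invariant.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a deterministic Turing machine $U$ with one right-infinite tape, which it
never leaves. Given the code of a program $i$, it runs $i$, accepts if $i$ outputs
$1$, and rejects if $i$ outputs $0$. Let $\Delta$ consist of its tape symbols and
states, with $\square$ the blank and $\dagger$ the rejecting state. Write
configurations with the state to the left of the scanned cell. The moves of $U$
become rules $qa\to bq'$ and $cqa\to q'cb$. Let $v_i$ be the initial state
followed by the code of~$i$.

If $U$ rejects $i$, a word containing $\dagger$ is reachable from $v_i\square^*$,
so there is no $v_i$-invariant. If $U$ accepts $i$, choose $m$ such that the whole
computation fits into $v_i\square^m$, and let $C$ be the finite set of words
reachable from that word. The set of words reachable from $v_i\square^*$ is the
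union of $C\square^*$ and a finite set. It is a star-free $v_i$-invariant.

It is decidable whether a given regular language is a $v_i$-invariant, because its
image under $\to$ is effectively regular. By Kleene's recursion theorem we can
compute from $e$ a program $i$ that interleaves two tasks until one of them ends.
The first runs $e$, and outputs $1$ if $e$ halts. The second searches for a
regular $v_i$-invariant, and outputs $0$ if it finds one. The output cannot be
$0$, for then $U$ would reject $i$ although an invariant exists. Hence if $e$
halts, $U$ accepts $i$. If $e$ does not halt, the search never succeeds. Put
$u_e=v_i$. \qed
\end{proof}

\subsection{The Sender and the Listener}

Fix the rewrite system of Lemma~\ref{l:inv} and a finite monoid
$N=\{g_1,\dots,g_r\}$. For the results on \LTL, the reader may take
$N=\mathbb Z_2$. The alphabet is the disjoint union
\[\Sigma=N\ \cup\ \{\clm h\mid h\in N\}\ \cup\ \Delta^2\ \cup\
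\{\test_1,\test_2,\#\}.\]
For $z_1,z_2\in\Delta^+$ of equal length, $\langle z_1,z_2\rangle$ is the word over
$\Delta^2$ with \emph{tracks} $z_1$ and $z_2$.

\begin{definition}[Sessions]
\begin{itemize}
\item A \emph{query} is a word $\langle z_1,z_2\rangle\,\test_i$ such that
$z_i\to z_{3-i}$.
\item A \emph{block} is a finite sequence of queries followed by $\#$.
\item A \emph{round} is a letter of $N$ followed by exactly $r$ blocks.
\item A \emph{session} is a sequence of $k\ge0$ rounds followed by a \emph{claim}
$\clm h$. It is \emph{honest} if $h$ is the product in $N$ of the first letters of
its rounds.
\end{itemize}
Let $P_N$ be the set of prefixes of honest sessions, and $E_N=S(P_N)$.
\end{definition}

Let $\mathit{Id}=\{(d,d)\mid d\in\Delta\}$. The words $\langle z,z'\rangle$ with
$z\to z'$ form the union of the languages
$\mathit{Id}^*\langle s,s'\rangle\mathit{Id}^*$ over all rules $s\to s'$. Hence
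the set of queries is star-free, and $P_N$ is regular. Note that $E_N$ does not
depend on $e$.

The listener multiplies the letters of $N$ and checks the final claim. In each
query it chooses one track, reads only that track, and answers yes or no before it
sees $\test_i$. To define it, take a complete deterministic automaton over
$\Delta$, with states $Z$ and initial state $\zeta_0$, whose state after a nonempty
word $z$ determines three things: the last letter of $z$, whether
$z\in u_e\square^*$, and whether $z$ contains $\dagger$.

\begin{definition}[The listener $\lis_{N,e}$]
The actions are $1$ and $2$. The states are two absorbing states $\err$ and
$\free$, and the pairs $(h,s)$ with $h\in N$ and
$s\in\{\ready,\caught\}\cup(\{1,2\}\times Z)$. The initial state is
$(1_N,\ready)$.

In a state $(h,(j,\zeta))$, the \emph{answer} is yes if $\zeta$ indicates a word of
$u_e\square^*$, and no if it indicates a word containing $\dagger$. Otherwise the
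answer is yes for action $1$ and no for action $2$. The transitions are given in
Table~\ref{tab:listener}.
\end{definition}

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
State & Letter & Condition & Next state\\
\midrule
$(h,\ready)$ & $g\in N$ & & $(hg,\ready)$\\
$(h,\ready)$ & $\clm g$ & $g\ne h$ & $\err$\\
$(h,\ready)$ & $(d_1,d_2)$ & action $j$ & $(h,(j,\zeta_0\cdot d_j))$\\
$(h,(j,\zeta))$ & $(d_1,d_2)$ & & $(h,(j,\zeta\cdot d_j))$\\
$(h,(j,\zeta))$ & $\test_i$ & answer no & $(h,\ready)$\\
$(h,(j,\zeta))$ & $\test_i$ & answer yes, $i=j$ & $(h,\caught)$\\
$(h,(j,\zeta))$ & $\test_i$ & answer yes, $i\ne j$ & $\free$\\
$(h,\caught)$ & $(d_1,d_2)$ or $\test_i$ & & $(h,\caught)$\\
$(h,\caught)$ & $\#$ & & $(h,\ready)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Transitions of $\lis_{N,e}$. All other transitions from states $(h,s)$
lead to $\free$.}
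\label{tab:listener}
\end{table}

Suppose that the listener enters a block in state $(h,\ready)$. If some query
catches it, it leaves the block in state $(h,\ready)$. Otherwise it leaves the
block in state $\free$. This gives the following observation, for every strategy.
\begin{description}
\item[$(*)$] The state $\err$ is entered only on a claim. A session leads to $\err$
iff it is dishonest and the listener is caught in each of its blocks.
\end{description}

\subsection{Signalling with an Invariant}

Given an invariant, the listener can ensure that every block in which it is caught
reveals the track that it has chosen. This transmits one bit per block.

\begin{lemma}\label{l:yes}
If there is a star-free $u_e$-invariant, then $(\lis_{N,e},P_N)$ has a star-free
sufficient language.
\end{lemma}
\begin{proof}
Let $F$ be such an invariant. A query $\langle z_1,z_2\rangle\test_i$ is a
\emph{hit} if $z_i\in F$. Since $z_i\to z_{3-i}$, both tracks of a hit are in $F$.
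A block has \emph{value} $i$ if it contains a hit and its first hit ends with
$\test_i$. A round \emph{displays} $g_\ell$ if its $\ell$th block has value $1$ and
its other blocks have value $2$. A round displays at most one element.

Consider a session with $k$ rounds, whose first letters are $a_1,\dots,a_k$. Put
$h_0=1_N$. Call the session \emph{refuted} if, for $t=1,\dots,k$, round $t$
displays an element $h_t$ with $h_t=h_{t-1}a_t$, and the claim differs from
$\clm{h_k}$. Let $K$ consist of all words without claims and all sessions that are
not refuted.

\smallskip\noindent\emph{$K$ is star-free.}
Queries, blocks and rounds are delimited by dedicated letters, and a round has a
fixed number of blocks. The set of queries and the set $F$ are first-order
definable. By relativization, first-order formulas can say that an interval is a
query, a hit, a block, a block of value $i$, a round, or a round that displays
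$g_\ell$. So the set of sessions is first-order definable. The equations
$h_t=h_{t-1}a_t$ constrain only the first round and pairs of consecutive rounds,
with finitely many cases for each. The condition on the claim involves only the
last round. Hence $K$ is first-order definable, and (F1) applies.

\smallskip\noindent\emph{$K$ includes $P_N$.}
In a refuted session $h_k=a_1\cdots a_k$, so the session is dishonest. Proper
prefixes of sessions contain no claim.

\smallskip\noindent\emph{The strategy.}
In the $\ell$th block of a round, with current product $h$, strategy $\sigma$
chooses track $1$ throughout if $h=g_\ell$, and track $2$ throughout otherwise. It
answers yes iff the track it has read is in $F$. This agrees with the forced
answers, because $F$ is an invariant. All the required information is in the
history of states. The product is part of the state, the number of completed
blocks is the number of moves from $\caught$ to $\ready$, and the states in $Z$
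reveal the letters of the chosen track.

\smallskip\noindent\emph{$K$ is disjoint from $\Err(\sigma)$.}
Suppose that the listener is caught in a block where $\sigma$ chooses track $j$.
A query that catches it ends with $\test_j$ and has $z_j\in F$, so it is a hit.
Consequently the block has a first hit, and the listener is ready just before it.
Both tracks of that hit are in $F$, so the listener answers yes. As it does not
become free, the hit ends with $\test_j$. The block therefore has value $j$.

Now let $w\in K\cap\Err(\sigma)$. By $(*)$, $w$ is a dishonest session and the
listener is caught in all its blocks. By the previous paragraph, round $t$
displays $a_1\cdots a_t$ for every $t$. So $w$ is refuted, which contradicts
$w\in K$. \qed
\end{proof}

\subsection{No Signalling without an Invariant}

Without a regular invariant, one block catches the listener regardless of the
contents of its memory.

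\begin{lemma}\label{l:block}
Suppose that there is no regular $u_e$-invariant, and let $\sigma$ be a
finite-memory strategy of $\lis_{N,e}$. Then there is a block $\beta$ in which the
listener is caught from every position whose state has the form $(h,\ready)$.
\end{lemma}
\begin{proof}
Call a position \emph{ready} or \emph{caught} according to its state. For a ready
position $p$, let $j(p)$ be the action of $\sigma$ at $p$. While the listener reads
$\langle z_1,z_2\rangle$ from $p$, its states depend only on $z_{j(p)}$. So do its
memory and its answer. Let $F_p\subseteq\Delta^+$ be the set of values of that
track for which the answer is yes. Membership of $z$ in $F_p$ is determined by the
position $p\cdot\langle z,z\rangle$, so $F_p$ is regular. Owing to the forced
answers, $F_p$ includes $u_e\square^*$ and has no word containing $\dagger$.

We build a sequence $c$ of queries, starting from the empty one, such that
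$p\cdot c$ is ready or caught for every ready $p$. Let $H$ be the set of ready
positions of the form $p\cdot c$ with $p$ ready, and suppose that
$H\ne\varnothing$. The finite union
\[F=\bigcup_{p'\in H}F_{p'}\]
is regular, includes $u_e\square^*$, and has no word containing $\dagger$. It is
not an invariant, so it is not closed under $\to$. Pick $p^*\in H$, a word
$z\in F_{p^*}$, and a word $z'\notin F$ with $z\to z'$. Let $i=j(p^*)$, and append
to $c$ the query that has $z$ on track $i$, has $z'$ on track $3-i$, and ends with
$\test_i$. The query acts as follows.
\begin{itemize}
\item From $p'\in H$ with $j(p')\ne i$, the listener reads $z'\notin F_{p'}$. It
answers no and is ready again.
\item From $p'\in H$ with $j(p')=i$, it ends up ready or caught. From $p^*$ it is
caught.
\item From a caught position, it stays caught.
\end{itemize}
So the condition on $c$ is preserved, and the number of ready $p$ for which
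$p\cdot c$ is ready strictly decreases. After finitely many steps $H$ is empty.
Put $\beta=c\,\#$. \qed
\end{proof}

\begin{lemma}\label{l:no}
If there is no regular $u_e$-invariant, then $N$ divides $\Mon(K)$ for every
regular language $K$ that is sufficient for $(\lis_{N,e},P_N)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:memory}, $K$ is sufficient with a finite-memory strategy $\sigma$.
Take $\beta$ from Lemma~\ref{l:block}, and define a morphism
$\varphi:N^*\to\Sigma^*$ by $\varphi(g)=g\,\beta^r$. Write $[v]$ for the product of
a word $v\in N^*$.

For all $v\in N^*$ and $h\in N$, the word $\varphi(v)\,\clm h$ is a session, and
the listener is caught in each of its blocks. If $h=[v]$, the session is in
$P_N$. If $h\ne[v]$, it is in $\Err(\sigma)$ by $(*)$. Therefore
\[\varphi(v)\,\clm h\in K\iff h=[v].\]
Thus the syntactic class of $\varphi(v)$ determines $[v]$. These classes form a
submonoid of $\Mon(K)$, and sending the class of $\varphi(v)$ to $[v]$ is a
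morphism from it onto $N$. \qed
\end{proof}

%====================================================================
\section{Limits of Assume-Guarantee Reasoning}\label{sec:limits}
%====================================================================

We first restate the outcome of the construction in terms of certificates.

\begin{theorem}\label{t:main}
For every finite monoid $N$ there is a sender $E_N$, and a listener agent $M_e$
computable from a program $e$, such that the handshake system $M_e|E_N$ has the
following properties.
\begin{enumerate}
\item For every $e$, every strategy enforces $\Always\neg\err$, and $E_N$ itself is
a certificate with every strategy.
\item If $e$ halts, there is a certificate whose language is a safety property
definable in \LTL{} without ``next.''
\item If $e$ does not halt, $N$ divides $\Mon(A)$ for every certificate $A$.
\end{enumerate}
\end{theorem}
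\begin{proof}
Let $M_e=M(\lis_{N,e})$. By $(*)$, $P_N$ is sufficient with every strategy, so
item~1 follows from Lemma~\ref{l:up}. Item~2 follows from Lemmas~\ref{l:inv},
\ref{l:yes} and~\ref{l:up}. For item~3, $N$ divides $\Mon(K_A)$ by
Lemmas~\ref{l:inv} and~\ref{l:no}, and $\Mon(K_A)$ divides $\Mon(A)$ by
Lemma~\ref{l:down}. \qed
\end{proof}

\subsection{Existence of Assumptions}

A class $\mathcal C$ of $\omega$-regular languages \emph{omits} a finite monoid $N$
if $N$ divides $\Mon(L)$ for no $L\in\mathcal C$.

\begin{theorem}\label{t:undec}
Let $\mathcal C$ contain the safety properties definable in \LTL{} without
``next,'' and omit some finite monoid. Then $\Cert(\mathcal C)$ is
$\Sigma^0_1$-hard, even for a fixed sender. For \LTL, with or without ``next,''
the problem is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Let $\mathcal C$ omit $N$. By Theorem~\ref{t:main}, $M_e|E_N$ has a certificate
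with language in $\mathcal C$ iff $e$ halts. By (F2), \LTL{} omits $\mathbb Z_2$.
For the upper bound, Lemmas~\ref{l:down}, \ref{l:memory} and~\ref{l:up} show that
if there is an \LTL{} certificate, then there is one with a finite-memory
strategy. So it suffices to run the test of Proposition~\ref{p:dec}(2) for
$m=1,2,\dots$ \qed
\end{proof}

For a variety $\mathbf V$, let $\mathcal C_{\mathbf V}$ be the class of
$\omega$-regular languages $L$ with $\Mon(L)\in\mathbf V$.

\begin{theorem}\label{t:dich}
Let $\mathbf V$ be a variety that contains all aperiodic monoids. Then
$\Cert(\mathcal C_{\mathbf V})$ is decidable if and only if $\mathbf V$ is the
variety of all finite monoids.
\end{theorem}
\begin{proof}
For the variety of all finite monoids, use Proposition~\ref{p:dec}(1). Otherwise
take a finite monoid $N\notin\mathbf V$. Since $\mathbf V$ is closed under
division, $\mathcal C_{\mathbf V}$ omits $N$. It contains \LTL{} by (F2), so
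Theorem~\ref{t:undec} applies. \qed
\end{proof}

\begin{example}
The monoids whose subgroups are all solvable form the algebraic counterpart of
first-order logic with modular counting quantifiers~\cite{STT}. Separation is
decidable for this variety~\cite{vGS}. The variety does not contain the
alternating group of degree five, so the existence of a certificate is
undecidable.
\end{example}

\subsection{Size of Assumptions and Memory of Strategies}

As in~\cite{Hartmanis}, undecidability yields a non-computable gap in
succinctness. Let $N=\mathbb Z_2$, and let $|M_e|$ be the number of states of
$M_e$. Recall that all the systems $M_e|E_N$ share one B\"uchi certificate, which
works with any memoryless strategy.

\begin{theorem}\label{t:size}
For every computable $f:\mathbb N\to\mathbb N$ there is an $e$ such that
$M_e|E_{\mathbb Z_2}$ has an \LTL{} certificate, but whenever $A$ is an \LTL{}
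certificate with a strategy $\sigma$:
\begin{enumerate}
\item every \LTL{} formula defining $\Lang(A)$ has temporal nesting depth, and
hence size, greater than $f(|M_e|)$;
\item $A$ has more than $f(|M_e|)$ states;
\item $\sigma$ requires memory greater than $f(|M_e|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose not. Then for every halting $e$ there are $A$ and $\sigma$ that violate
one of the three items. We derive a number $m(e)$, computable from $e$, such that
in each case some \LTL{} certificate works with memory $m(e)$. If item~3 is
violated, $f(|M_e|)$ is such a bound.

The alphabet $D\times D$ does not depend on $e$. Over a fixed alphabet, every
formula of a given depth is equivalent to one of computably bounded size, obtained
by normalizing the Boolean combinations at each level. So if item~1 or~2 is
violated, $\Lang(A)$ has a B\"uchi automaton whose number $n$ of states is bounded
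computably in $e$. The language $K_A$ of Lemma~\ref{l:down} is then star-free and
sufficient, and has a deterministic automaton with at most $2^{n^2}$ states. By
Lemma~\ref{l:memory}, it is sufficient with a strategy of computably bounded
memory. By Lemma~\ref{l:up}, there is an \LTL{} certificate with that strategy.

Let $m(e)$ be the larger of the two bounds. If $e$ does not halt, there is no
\LTL{} certificate at all. Hence Proposition~\ref{p:dec}(2), applied with $m(e)$,
decides whether $e$ halts, a contradiction. \qed
\end{proof}

\begin{remark}[Scope]
It is essential that a formula speaks only about the interface. If it may use
auxiliary variables, or refer to the entire internal state of the environment,
then it can spell out the transition relation of $E_N$. Unbounded memory is
essential too, by Proposition~\ref{p:dec}(2). On the other hand, our systems have
one agent and one neighbour, so larger neighbourhoods and coarser partitions of
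the coalition do not affect the lower bounds. The lower bounds carry over to every
class of systems that includes the handshake systems. The decidability statements
are proved for handshake systems only.
\end{remark}

%====================================================================
\section{Conclusions}\label{sec:concl}
%====================================================================

For agents with imperfect information and perfect recall, no algorithm can always
either produce an \LTL{} assumption over the interface or report that none exists.
Insisting on \LTL{} can also replace a fixed proof with a memoryless strategy by
one whose assumption and strategy exceed any computable bound. Among the varieties
that contain \LTL, the unrestricted B\"uchi assumptions of~\cite{MJK} are the only
choice for which the existence of a certificate for a handshake system is
decidable.

Two questions remain open. Our listener sees only one track of each query, and we
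do not know whether the existence of an \LTL{} certificate is decidable for
listeners that see every letter. Our results also say nothing about fragments
strictly weaker than \LTL, such as the one with only ``eventually'' and
``always,'' which might admit complete generation procedures.

\end{document}
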